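# The Exact Price of Weight Sharing in Fixed-Degree Vector Lyapunov Certificates for Symmetric Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural stability certificates scale to large networks by giving structurally equivalent agents the same Lyapunov function. Zhou, Wang and Yang (2026) state that this loses nothing. We determine the loss for sum-form certificates with constant gains whose functions are comparable to $|x|^q$, where ReLU certificates have $q=1$. First, on every strongly connected symmetric network, the worst-case ratio between the best shared and the best unrestricted contraction factor is exactly $e^C$. Here $C$ is a conditional mutual information maximized over circulations of the graph. The ratio is $3$ on bidirectional rings and $1+(N-1)N^{-N/(N-1)}$ on directed rings of $N$ agents, and planar ReLU agents approach it. Second, on each such network, some planar ReLU agents have a contracting certificate, but none of the same degree in which two equivalent agents use the same function. Third, sharing is free for linear agents, and on tori we find the sharp degree that restores it for nonlinear ones. A three-agent scalar example shows that the sharing theorem also fails in its original Razumikhin form, with arbitrary class-$\mathcal K_\infty$ bounds.

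## 1. Introduction

A vector Lyapunov certificate proves stability of a network through one inequality per agent. This makes it a natural tool for scalable input-to-state stability (sISS), where the estimates must not depend on the number of agents (Silva et al., 2024). When the functions are neural networks, each inequality is a costly verification query, so it pays to reuse them.

Zhou et al. (2026) use two forms of reuse for delayed networks. They copy certificates from small networks to large ones, and they let structurally equivalent agents share one function. Their Theorem 5.12 asserts that a shared certificate exists whenever any certificate does. A ring of identical agents would then need only one function, whatever its length.

Their proof takes the pointwise maximum of the functions of equivalent agents and uses the gains of the agent attaining the maximum. That agent depends on the state, whereas the gains must be constant. This leaves open whether a better symmetrization exists, and how much the best one loses.

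*Statement of Contribution.* We answer these questions for constant-gain, sum-form certificates of a fixed degree $q$. The case $q=1$ covers ReLU certificates of any size for the unconditional inequality that Zhou et al. verify around the equilibrium.

1. We give a symmetrization that loses at most a factor $e^C$, where $C$ depends only on the graph and its symmetry group. On every strongly connected network, no method can lose less in the worst case (Theorems 4.1 and 4.2).
2. We construct dynamics on every strongly connected symmetric network for which equivalent agents need pairwise different functions. If the group has prime order, tying a single pair already costs the full factor $e^C$ (Theorem 5.1).
3. We show that sharing is free for linear agents (Theorem 5.2). On a torus where each agent reads $m$ states, a degree-one certificate with factor $\lambda<1$ yields a contracting shared one of every degree above $\ln m/\ln(1/\lambda)$, and this threshold is sharp (Corollary 4.4).

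Proposition 5.3 separately disproves Theorem 5.12 of Zhou et al. (2026) as printed.

## 2. Related Work

### 2.1 Reuse of Compositional Certificates

Zhang et al. (2023) transfer neural certificates between networks with the same local structure. Zhou et al. (2025, Theorem 4) state a sharing theorem for delay-free networks, and Zhou et al. (2026) extend it to delays. These works do not quantify a loss. Peng and Liu (2026) study a different source of conservatism, namely the information available to a distributed certificate.

### 2.2 Symmetry Reduction and Multiple Lyapunov Functions

Symmetry reduction is lossless for convex certificate searches, because solutions can be averaged (Gatermann & Parrilo, 2004; Rufino Ferreira et al., 2018). Strongest compositional invariants also inherit the symmetries of a network (Namjoshi, 2013). Neither argument applies here, since gains and functions enter the inequality bilinearly.

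Our upper bound uses weighted maxima, a standard small-gain construction (Dashkovskiy et al., 2010). The weights come from an entropy duality akin to the variational formula of Donsker and Varadhan (1975). The linear case uses geometric means, in the spirit of Kingman (1961) and of interpolation of norms.

For switched systems, graphs of Lyapunov functions can outperform a single function from the same class (Ahmadi et al., 2014). A factor equal to the number of modes also appears in the comparison of Blondel and Nesterov (2005) between the joint spectral radius of nonnegative matrices and the spectral radius of their sum. We know of no earlier lower bound for sharing in vector Lyapunov certificates.

## 3. Problem Statement

Each agent $i\in\mathcal N=\{1,\dots,N\}$ has ports $l\in\{0,\dots,m_i-1\}$. Port $l$ reads the agent $i\cdot l$, with $i\cdot0=i$, and the other ports read its neighbors. We regard $(i,l)$ as an edge from $i$ to $i\cdot l$ and put $m=\max_i m_i$. The closed loop is

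$$x_{i,k+1}=f_i\big((x_{i\cdot l,\,k-s_{il}})_{l}\big)+d_{i,k},\qquad s_{i0}=0,\quad 0\le s_{il}\le\tau. \tag{1}$$

**Definition 3.1 (Symmetry).** A group $\mathcal G$ of permutations of $\mathcal N$ is a *symmetry group* if $m_{gi}=m_i$ and $(gi)\cdot l=g(i\cdot l)$ for all $g,i,l$. The dynamics are *symmetric* if $f_{gi}=f_i$. We write $[i]$ for the orbit of $i$.

With equal link delays, agents in one orbit are structurally equivalent in the sense of Zhou et al. (2026). On a strongly connected network $\mathcal G$ acts freely, because a symmetry fixing $i$ fixes every $i\cdot l$.

**Definition 3.2 (Certificate).** A *certificate of degree $q\ge1$ and factor $\lambda>0$* consists of functions $V_i$, gains $\gamma_{il}>0$ and constants $0<a\le b$ such that, for all $i$, $x$ and $z=(z_l)_l$,

$$a|x|^q\le V_i(x)\le b|x|^q, \tag{2}$$

$$V_i(f_i(z))\le\sum_l\gamma_{il}V_{i\cdot l}(z_l),\qquad \sum_l\gamma_{il}\le\lambda. \tag{3}$$

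It is *contracting* if $\lambda<1$, and *local* if (2) and (3) are required only near the origin. It is *shared* if $V_{gi}=V_i$ for all $g\in\mathcal G$. Let $\lambda_q(f)$ and $\lambda_q^{\rm sh}(f)$ be the infima of the factors of all certificates and of shared certificates of degree $q$.

No continuity or convexity of $V_i$ is assumed.

**Remark 3.3.** The inner verification stage of Zhou et al. (2026, Theorem 5.3(ii)) checks the decrement around the equilibrium without a Razumikhin premise. With zero disturbance and a constant history, this is (3) with $\lambda=1-\epsilon$. A positive definite ReLU network is positively homogeneous near the origin, so it satisfies (2) locally with $q=1$. A lower bound for local certificates of degree one therefore applies to every ReLU architecture and every inner radius.

Conversely, take a contracting certificate of degree one with $\psi$-Lipschitz functions. Put $V_{\max}(k)=\max_iV_i(x_{i,k})$ and $\bar d=\sup|d_{i,k}|$. Applying (3) to the delayed states gives, by induction,

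$$V_{\max}(k)\le\lambda^{k/(\tau+1)}\max_{0\le s\le\tau}V_{\max}(-s)+\frac{\psi\bar d}{1-\lambda}.$$

Thus such a certificate proves sISS for all admissible delays.

**Definition 3.4 (Sharing Capacity).** A *circulation* is a probability distribution $\nu$ of a random edge $(I,L)$ under which $I$ and $I\cdot L$ have the same law. With $H$ denoting Shannon entropy in nats, the *sharing capacity* is

$$C=\max_{\nu\text{ circulation}}\big[H(L\mid[I])-H(L\mid I)\big]. \tag{4}$$

The bracket is the information that the identity of an agent gives about the port, beyond what its orbit gives. In particular $0\le C\le\ln m$.

## 4. The Price of Sharing

We begin with the positive result, proved in Appendix A.1.

**Theorem 4.1 (Symmetrization by Weighted Maxima).** *For every network, symmetry group, symmetric dynamics $f$ and $q\ge1$,*

$$\lambda_q^{\rm sh}(f)\le e^C\lambda_q(f).$$

*The shared functions can be taken of the form $\max_{j\in[i]}e^{u_j}V_j$. With $u=0$, a certificate of factor $\lambda$ yields a shared one of factor $m\lambda$ and the same $a,b$.*

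The next theorem shows that this bound cannot be improved. By *planar ReLU dynamics* we mean symmetric dynamics with states in $\mathbb R^2$, where each $f_i$ is a bias-free ReLU network with two hidden layers and $O(|\mathcal G|m^2)$ units.

**Theorem 4.2 (Matching Lower Bound).** *Let the network be strongly connected and $|\mathcal G|\ge2$. For all $q\ge1$, $\lambda>0$ and $0<\Lambda<e^C\lambda$, there are planar ReLU dynamics that have a certificate of degree $q$ and factor $\lambda$, but no shared local certificate of degree $q$ and factor $\Lambda$. For $q=1$, the certificate that exists consists of ReLU networks. Consequently,*

$$\sup_{f:\ 0<\lambda_q(f)<\infty}\ \frac{\lambda_q^{\rm sh}(f)}{\lambda_q(f)}=e^C,$$

*where the supremum is over symmetric dynamics.*

The construction is in Appendix A.2 and the proof in Appendix A.3. The state of an agent encodes the name of a node, and the dynamics pass names along edges. An unrestricted certificate lets each agent concentrate on its own name and choose its gains accordingly. A shared certificate must serve all names with one row of gains, and it pays the difference of entropies in (4).

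The capacity has a closed form for common topologies (Appendix A.4).

**Corollary 4.3 (Exact Values).** *The price $e^C$ is as follows.*

| Network | Group | $e^C$ |
|---|---|---|
| No cycles except the self-ports | any | $1$ |
| Directed ring, $N\ge2$ | rotations | $1+(N-1)N^{-N/(N-1)}$ |
| Bidirectional ring, $N\ge3$ | rotations | $3$ |
| Nearest-neighbor torus $(\mathbb Z/N_0\mathbb Z)^n$, $N_0\ge3$ | translations | $2n+1$ |

Among the examples in Appendix C of Zhou et al. (2026), the star and the tree have price $1$, while the five-agent ring has price about $1.535$. On a bidirectional ring, a small-gain margin $\epsilon>2/3$ guarantees a contracting shared certificate of the same degree, and a margin $\epsilon<2/3$ does not.

One can pay the price with a higher degree instead.

**Corollary 4.4 (Sharp Degree Threshold).** *Consider a bidirectional ring or torus from Corollary 4.3, so that $m=2n+1$ with $n=1$ for the ring. Let $0<\lambda<1$ and $r\ge1$.*

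*(i) If $m\lambda^r<1$, all symmetric dynamics with a certificate of degree one and factor $\lambda$ have a contracting shared certificate of degree $r$.*

*(ii) If $m\lambda^r>1$, some planar ReLU dynamics have a ReLU certificate of factor $\lambda$, but no shared local certificate of factor $1$ and any degree in $[1,r]$.*

For example, on a two-dimensional torus with $\lambda=0.9$, degree $16$ always suffices and degree $15$ may not.

**Remark 4.5.** The loss comes from combining a fixed degree with a sum and constant gains. The functions $W_i=\max_{j\in[i]}V_j$ always satisfy

$$W_i(f_i(z))\le\lambda\max_lW_{i\cdot l}(z_l).$$

This max-form inequality also gives the estimate in Remark 3.3, so a verifier that checks it can share functions without loss.

## 5. Scalability Analysis

### 5.1 The Number of Distinct Functions

If one function per orbit is too few, a bounded number might still be enough. The following theorem rules this out (Appendix A.3). We say that a certificate has a *tie* if two distinct agents in one orbit have functions that are proportional near the origin.

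**Theorem 5.1 (No Two Agents Can Share).** *Let the network be strongly connected, $|\mathcal G|\ge2$ and $q\ge1$.*

*(i) There are planar ReLU dynamics that have a contracting certificate of degree $q$, while no local certificate of degree $q$ and factor $1$ has a tie.*

*(ii) If $|\mathcal G|$ is prime, the dynamics in Theorem 4.2 can be chosen so that no local certificate of degree $q$ and factor $\Lambda$ has a tie.*

Hence, for every $N\ge2$, some ring of $N$ identical agents has a contracting ReLU certificate, and every such certificate uses $N$ distinct functions. None can be copied from a network with fewer agents, because copying would repeat a function.

### 5.2 Linear Agents

The obstruction is nonlinear. For linear agents, a geometric mean of dual norms replaces the maximum (Appendix A.5).

**Theorem 5.2 (Lossless Sharing for Linear Agents).** *On any network, let $f_i(z)=\sum_lA_{il}z_l$ be symmetric dynamics with a certificate of degree $q$ and factor $\lambda$. Then there is a shared certificate with the same $q,\lambda,a,b$, whose functions are $q$-th powers of norms.*

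### 5.3 The Razumikhin Form

Theorem 5.12 of Zhou et al. (2026) is phrased for *conditional certificates*. These have arbitrary class-$\mathcal K_\infty$ bounds, constants $p>1$ and $\psi\ge0$, and positive gains with row sums at most $1-\epsilon$. They require

$$\max_{l,\ 1\le s\le\tau}V_{i\cdot l}(x_{i\cdot l,k-s})\le pV_i(x_{i,k})\ \Longrightarrow\ V_i(x_{i,k+1})\le\sum_l\gamma_{il}V_{i\cdot l}(x_{i\cdot l,k})+\psi|d_{i,k}|. \tag{5}$$

Sharing fails here too, whatever the bounds (Appendix A.6).

**Proposition 5.3 (A Three-Agent Counterexample).** *Consider three scalar agents, indexed modulo $3$, with $\tau=1$ and*

$$x_{i,k+1}=f(x_{i,k},x_{i-1,k-1})+d_{i,k},$$

$$f(x,y)=\operatorname{ReLU}(-x-4|x-y|)-\operatorname{ReLU}(x-4|x-y|).$$

*This network is input-to-state stable and has a conditional certificate. In every conditional certificate, $V_1,V_2,V_3$ are pairwise different.*

**Remark 5.4.** With delay $2$ in place of $1$, the certificate of Appendix A.6 still satisfies (5), but $x_{i,k}=(-1)^k$ is an undisturbed solution. So (5) alone does not imply stability, contrary to Theorem 4.1 of Zhou et al. (2026). This is why our main results use the unconditional inequality (3).

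## 6. Conclusion

For fixed-degree, sum-form certificates on strongly connected symmetric networks, the worst-case price of sharing is exactly $e^C$, and the number of distinct functions needed can equal the number of agents. Failure to find a shared certificate therefore does not rule out an unshared one. Sharing is lossless for linear agents and for max-form inequalities, and a sufficiently high degree restores it. Our hard dynamics are designed worst cases, and we do not know how large the loss is for controllers trained in practice.

## A. Theoretical Results

We repeatedly use Gibbs' inequality. For a probability vector $\pi$ and positive numbers $t_l$,

$$\sum_l\pi_l\ln t_l+H(\pi)\le\ln\sum_lt_l, \tag{6}$$

with equality when $\pi$ is proportional to $t$.

### A.1 Proof of Theorem 4.1

Take a certificate of factor $\lambda$. For $u\in\mathbb R^N$ and each orbit $o$, define

$$W_i=\max_{j\in[i]}e^{u_j}V_j,\qquad \bar\gamma_{ol}=\max_{j\in o}\gamma_{jl}e^{u_j-u_{j\cdot l}}.$$

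The functions $W_i$ are shared and satisfy bounds of the form (2). Given $z$, let $j\in[i]$ attain the maximum at $f_i(z)=f_j(z)$. Since $j\cdot l\in[i\cdot l]$,

$$W_i(f_i(z))\le\sum_l\gamma_{jl}e^{u_j-u_{j\cdot l}}\,e^{u_{j\cdot l}}V_{j\cdot l}(z_l)\le\sum_l\bar\gamma_{[i]l}W_{i\cdot l}(z_l).$$

We obtain a shared certificate of factor $e^{F(u)}$, where $F(u)=\max_o\ln\sum_l\bar\gamma_{ol}$. For $u=0$, this factor is at most $m\lambda$ and $a,b$ are unchanged.

For any probability distribution $\nu$ on edges, put

$$\Phi(u,\nu)=\mathbb E_\nu\big[\ln\gamma_{IL}+u_I-u_{I\cdot L}\big]+H(L\mid[I]).$$

Conditioning on $[I]$ and applying (6) gives $\Phi(u,\nu)\le F(u)$. For equality, choose a maximizing orbit $o$. For each port $l$, put mass proportional to $\bar\gamma_{ol}$ on an edge attaining $\bar\gamma_{ol}$. Thus $F(u)=\max_\nu\Phi(u,\nu)$.

The function $\Phi$ is affine in $u$, and it is continuous and concave in $\nu$, which ranges over a simplex. By the minimax theorem (Sion, 1958),

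$$\inf_uF(u)=\max_\nu\inf_u\Phi(u,\nu).$$

The inner infimum is $-\infty$ unless $\nu$ is a circulation. For a circulation, the terms in $u$ cancel. Moreover, (6) conditioned on $I$ gives $\mathbb E\ln\gamma_{IL}\le\ln\lambda-H(L\mid I)$. Hence $\inf_uF(u)\le\ln\lambda+C$. ∎

### A.2 Construction of the Hard Dynamics

Assume that the network is strongly connected and $|\mathcal G|\ge2$. Then every $m_i\ge2$, and every orbit has $|\mathcal G|$ elements.

**Lemma A.1.** *Fix $q\ge1$, $\lambda>0$ and a circulation $\nu$ that is positive on all edges. There are planar ReLU dynamics $f^\delta$, $0<\delta<1$, with the following properties.*

*(a) Each $f^\delta$ has a certificate of degree $q$ and factor $\lambda$, in which every $V_i^{1/q}$ is continuous, piecewise linear and positively homogeneous.*

*(b) Fix $r\ge1$ and $\Lambda>0$. Suppose that, along a sequence $\delta\to0$, the dynamics $f^\delta$ have local certificates $(V',\gamma')$ of degree $r$ and factor $\Lambda$. If these are shared, put $\mathcal G'=\mathcal G$. If instead $V'_{\sigma i_0}$ is proportional to $V'_{i_0}$ near the origin, for a fixed $i_0$ and $\sigma\in\mathcal G$, put $\mathcal G'=\langle\sigma\rangle$. In either case, for some $h\in\mathcal G$,*

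$$\ln\Lambda\ \ge\ H(L\mid\mathcal G'hI)+\frac rq\big(\ln\lambda-H(L\mid I)\big). \tag{7}$$

*Here $\mathcal G'hI$ is the $\mathcal G'$-orbit of $hI$.*

*Proof.* Define

$$\pi_{il}=\nu(L=l\mid I=i),\qquad \theta_{il}=(\lambda\pi_{il})^{1/q},\qquad \kappa=\min_{i,l}\theta_{il}.$$

**Step 1: Finitely many rules.** List each orbit $o$ as $j_1,\dots,j_{|\mathcal G|}$ and put $S_k=\{j_1,\dots,j_k\}$. The *types* of $o$ are its singletons and the sets $S_k$. In particular, $o$ is a type. Assign distinct unit vectors $e_S\in\mathbb R^2$ to all types, and write $e_j$ for $e_{\{j\}}$. The set $o\cdot l=\{j\cdot l:j\in o\}$ is again an orbit.

A *rule* for $o$ consists of an input $z$ and an output $y$. We use two kinds.

- **Transport**, for each $j\in o$ and port $l$:
$$z_l=e_{j\cdot l},\qquad z_{l'}=\delta e_{o\cdot l'}\ \ (l'\ne l),\qquad y=\theta_{jl}e_j.$$
- **Merge**, for each $k=2,\dots,|\mathcal G|$:
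$$z_0=e_{S_{k-1}},\qquad z_l=e_{j_k\cdot l}\ \ (l\ge1),\qquad y=\kappa e_{S_k}.$$

No two inputs for $o$ are positive multiples of each other. In a transport input, $l$ is the unique port of largest norm, and $j\cdot l$ determines $j$ because the action is free. In a merge input, all ports have equal norm and $z_0$ determines $k$.

**Step 2: A certificate on the rules.** Put $\gamma_{il}=\theta_{il}^q$, so that every row sums to $\lambda$. Put $\eta=\kappa^q\delta^q/\lambda$. For each type $S$ of $[i]$, prescribe

$$V_i(e_S)=\begin{cases}1,&i\in S,\\ \eta,&i\notin S.\end{cases}$$

Add rays so that consecutive rays make angles smaller than $\pi$, and give their unit vectors the value $1$. Extend $V_i^{1/q}$ linearly on each sector. Then $V_i$ is continuous, positively homogeneous of degree $q$, and satisfies (2).

For every rule of $o$ and every $i\in o$, we claim that

$$V_i(y)<\sum_l\gamma_{il}V_{i\cdot l}(z_l). \tag{8}$$

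The sum has at least two terms, all positive. It therefore suffices to bound $V_i(y)$ by one of them.

- For transport with $i=j$, we have $V_i(y)=\gamma_{il}$, which is term $l$.
- For transport with $i\ne j$, we have $V_i(y)\le\lambda\eta=\kappa^q\delta^q\le\gamma_{il'}\delta^q$, which is term $l'$ for any $l'\ne l$.
- For merge with $i\ne j_k$, we have $V_i(y)=\kappa^qV_i(z_0)$, which is at most term $0$.
- For merge with $i=j_k$, we have $V_i(y)=\kappa^q\le\gamma_{i1}$, which is term $1$.

**Step 3: ReLU interpolation.** For each rule $\rho=(z^\rho,y^\rho)$ of $o$, define

$$t_\rho(z)=\frac{\langle z,z^\rho\rangle}{|z^\rho|^2},\qquad \varphi_\rho(z)=\operatorname{ReLU}\big(t_\rho(z)-K\|z-t_\rho(z)z^\rho\|_1\big).$$

For $i\in o$, set $f_i^\delta(z)=\sum_\rho\varphi_\rho(z)y^\rho$. There are $O(|\mathcal G|m)$ rules, and each needs $O(m)$ units in two hidden layers.

If $\varphi_\rho(z)>0$, then $z=t(z^\rho+w)$ with $t=t_\rho(z)\ge\varphi_\rho(z)$ and $\|w\|_1<1/K$. Choose $K$ so large that these cones are pairwise disjoint and that (8) persists when $z^\rho$ is replaced by any such $z^\rho+w$. On the cone of $\rho$, homogeneity gives

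$$V_i(f_i^\delta(z))\le t^qV_i(y^\rho)\le\sum_l\gamma_{il}V_{i\cdot l}(z_l).$$

Outside the cones, $f_i^\delta=0$. This proves (a). Disjointness also gives

$$f_i^\delta(tz^\rho)=ty^\rho\qquad(t\ge0). \tag{9}$$

**Step 4: A limit of arbitrary certificates.** Given $(V',\gamma')$ as in (b) and a type $S$ of $[i]$, let

$$v_i(S)=\limsup_{t\downarrow0}\,t^{-r}V_i'(te_S).$$

By (2), this is positive and finite. Multiply all $V'_i$ by one constant so that the largest singleton value $v_i(j)$, over all $i$ and $j\in[i]$, equals $1$.

Insert (9) into (3), divide by $t^r$ and take upper limits. The merge rules give

$$\kappa^rv_i(S_k)\le\Lambda\max\{1,v_i(S_{k-1})\}.$$

Hence $v_i([i])\le B:=\max\{1,\Lambda\kappa^{-r}\}^{|\mathcal G|}$, and $B$ does not depend on $\delta$. The transport rules then give

$$\theta_{jl}^r\,v_i(j)\le\gamma'_{il}\,v_{i\cdot l}(j\cdot l)+\Lambda B\delta^r\qquad(j\in[i]).$$

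Pass to a subsequence along which the singleton values and the gains converge, to $v^*$ and $\gamma^*$. Then $\max v^*=1$, $\sum_l\gamma^*_{il}\le\Lambda$, and

$$\theta_{jl}^r\,v^*_{hj}(j)\le\gamma^*_{hj,l}\,v^*_{h(j\cdot l)}(j\cdot l)\qquad\text{for all }h\in\mathcal G,\ j,\ l. \tag{10}$$

Let $D$ be the set of $h\in\mathcal G$ such that $v^*_{hj}(j)>0$ for some $j$. It is nonempty. If $h\in D$, then (10) and strong connectivity show that $v^*_{hj}(j)>0$ and $\gamma^*_{hj,l}>0$ for all $j,l$. Take logarithms in (10) and average over $(j,l)\sim\nu$. The terms in $v^*$ cancel because $\nu$ is a circulation, leaving

$$\frac rq\big(\ln\lambda-H(L\mid I)\big)=r\,\mathbb E\ln\theta_{IL}\le\mathbb E\ln\gamma^*_{hI,L}\qquad(h\in D). \tag{11}$$

**Step 5: The set $D$ contains a coset of $\mathcal G'$.** If the certificates are shared, $v^*_{hj}(j)$ does not depend on $h$, so $D=\mathcal G$.

Suppose instead that $V'_{\sigma i_0}=cV'_{i_0}$ near the origin, where $c$ may depend on $\delta$. Then

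$$c=\frac{\max_jv_{\sigma i_0}(j)}{\max_jv_{i_0}(j)}.$$

For any $h\in D$ and any agent $i$, we have $v_i^*(h^{-1}i)>0$. So both maxima have positive limits, and $c$ converges to some $c^*>0$. For every $h\in D$ it follows that

$$v^*_{\sigma i_0}(h^{-1}i_0)=c^*v^*_{i_0}(h^{-1}i_0)>0.$$

This says that $\sigma h\in D$. Thus $D$ contains a coset $\mathcal G'h$ in both cases.

**Step 6: The entropy bound.** Let $g$ be uniform on $\mathcal G'$ and independent of $(I,L)$, and put $J=ghI$. Average (11) over the coset and apply (6) conditionally on $J$:

$$\frac rq\big(\ln\lambda-H(L\mid I)\big)\le\mathbb E\ln\gamma^*_{JL}\le\ln\Lambda-H(L\mid J).$$

Given $(I,L)$, the agent $J$ is uniform on the orbit $\mathcal G'hI$. Hence $H(L\mid J)=H(L\mid\mathcal G'hI)$, which proves (7). ∎

### A.3 Proofs of Theorems 4.2 and 5.1

On a strongly connected network, any positive port probabilities $\pi_{il}$ define an irreducible random walk. Its stationary edge distribution is a positive circulation. Mixing with it shows that positive circulations are dense among all circulations.

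**Theorem 4.2.** By continuity of entropy, we can choose a positive circulation with

$$H(L\mid[I])-H(L\mid I)>\ln(\Lambda/\lambda).$$

Lemma A.1(a) supplies the certificate of factor $\lambda$. For $q=1$, its functions are continuous and piecewise linear, so they are ReLU networks.

If shared local certificates of factor $\Lambda$ existed along a sequence $\delta\to0$, then (7) with $r=q$ and $\mathcal G'=\mathcal G$ would contradict the choice of $\nu$. Any sufficiently small $\delta$ therefore works.

For these dynamics, $\lambda_q\le\lambda$ and $\lambda_q^{\rm sh}\ge\Lambda$. Theorem 4.1 gives $\lambda_q>0$ and the matching upper bound on the ratio. Letting $\Lambda\uparrow e^C\lambda$ proves the formula for the supremum. ∎

**Theorem 5.1.** If ties occur along a sequence $\delta\to0$, we may pass to a subsequence on which the tied pair $i_0,\sigma i_0$ is fixed, with $\sigma\ne1$.

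For (ii), we then have $\langle\sigma\rangle=\mathcal G$, so (7) gives the same contradiction as above.

For (i), choose positive rows $(\pi_{il})_l$ that are pairwise different within each orbit. This is possible because $m_i\ge2$. Let $\nu$ be the stationary circulation.

For $\sigma\ne1$ and $h\in\mathcal G$, every fiber of the map $j\mapsto\langle\sigma\rangle hj$ contains at least two agents. They lie in one $\mathcal G$-orbit, have positive probability, and have different rows. Strict concavity of entropy gives

$$\Delta:=\min_{\sigma\ne1,\ h}\big[H(L\mid\langle\sigma\rangle hI)-H(L\mid I)\big]>0.$$

Choose $\lambda\in(e^{-\Delta},1)$. Ties at factor $\Lambda=1$ along a sequence $\delta\to0$ would imply $0\ge\Delta+\ln\lambda>0$ by (7). So any sufficiently small $\delta$ works. ∎

### A.4 Proofs of Corollaries 4.3 and 4.4

**Acyclic networks.** A circulation is supported on cycles. Hence $L=0$ almost surely and $C=0$.

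**Directed rings.** Port $1$ reads the predecessor. A circulation has $\nu(i,1)=\alpha$ for all $i$, and $\nu(i,0)=\beta_i$ with $\sum_i\beta_i=1-N\alpha$. Writing $h_2$ for binary entropy, we have $H(L\mid[I])=h_2(N\alpha)$ and $H(L\mid I)=\sum_i\phi(\beta_i)$, where

$$\phi(\beta)=(\alpha+\beta)\ln(\alpha+\beta)-\alpha\ln\alpha-\beta\ln\beta.$$

The function $\phi$ is concave and vanishes at $0$. The sum is therefore smallest when a single $\beta_i$ equals $1-N\alpha$. With $t=(N-1)\alpha$, the bracket in (4) becomes

$$h_2(N\alpha)-\phi(1-N\alpha)=h_2(t)+t\ln\omega,\qquad \omega=(N-1)N^{-N/(N-1)}.$$

By (6), its maximum is $\ln(1+\omega)$, attained at $t=\omega/(1+\omega)$. This value is admissible, since $\omega<1$ gives $t<1/2\le(N-1)/N$.

**Bidirectional rings and tori.** Let $\xi_1,\dots,\xi_n$ be the coordinate vectors. Put mass $1/(2n+1)$ on the self-port of agent $0$ and on each of the edges $\xi_k\to2\xi_k$ and $2\xi_k\to\xi_k$. This is a circulation that uses every port equally. Its $2n+1$ starting agents are distinct because $N_0\ge3$. Thus $H(L\mid[I])=\ln(2n+1)$ and $H(L\mid I)=0$, which attains the upper bound $\ln m$. ∎

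**Corollary 4.4.** For $s\ge1$ and $\sum_l\gamma_l\le\lambda$, Jensen's inequality gives

$$\Big(\sum_l\gamma_lV_l\Big)^s\le\lambda^{s-1}\sum_l\gamma_lV_l^s.$$

Raising a certificate to the power $s$ therefore multiplies its degree by $s$ and changes its factor to $\lambda^s$. Part (i) follows by taking $s=r$ and applying Theorem 4.1 with $u=0$.

For (ii), take a positive circulation so close to the torus circulation above that

$$H(L\mid[I])+r\big(\ln\lambda-H(L\mid I)\big)>0.$$

This is possible because $m\lambda^r>1$. For small $\delta$, Lemma A.1 with $q=1$ excludes shared local certificates of degree $r$ and factor $1$. One of smaller degree would yield one of degree $r$ by taking a power. ∎

### A.5 Proof of Theorem 5.2

Put $U_i(x)=\sup_{t\ne0}V_i(tx)^{1/q}/|t|$. By linearity of $f_i$, the functions $U_i^q$ satisfy (2) and (3) with the same constants. Define the norms

$$P_i(y)=\sup_{x\ne0}\frac{\langle y,x\rangle}{U_i(x)},\qquad\text{so that}\qquad b^{-1/q}|y|\le P_i(y)\le a^{-1/q}|y|.$$

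Inequality (3) implies

$$\sum_l\langle A_{il}^\top y,z_l\rangle\le P_i(y)\,\big\|\big(\gamma_{il}^{1/q}U_{i\cdot l}(z_l)\big)_l\big\|_q.$$

Let $q^*\in(1,\infty]$ be the conjugate exponent of $q$. Optimizing over the direction and length of each $z_l$ gives

$$\big\|\big(\gamma_{il}^{-1/q}P_{i\cdot l}(A_{il}^\top y)\big)_l\big\|_{q^*}\le P_i(y). \tag{12}$$

Now take geometric means over the group:

$$Q_i=\prod_{g}P_{gi}^{1/|\mathcal G|},\qquad \bar\gamma_{il}=\prod_g\gamma_{gi,l}^{1/|\mathcal G|}.$$

Write (12) for every agent $gi$, and use $A_{gi,l}=A_{il}$. The generalized Hölder inequality shows that (12) also holds for $(Q,\bar\gamma)$.

Let $R_i$ be the largest seminorm bounded above by $Q_i$. It is constant on orbits and lies between $b^{-1/q}|y|$ and $a^{-1/q}|y|$, so it is a norm. The map

$$y\mapsto\big\|\big(\bar\gamma_{il}^{-1/q}R_{i\cdot l}(A_{il}^\top y)\big)_l\big\|_{q^*}$$

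is a seminorm bounded above by $Q_i$, and hence by $R_i$.

Let $W_i$ be the $q$-th power of the dual norm of $R_i$. It is shared and satisfies (2) with the same $a,b$. By Hölder's inequality,

$$\langle y,f_i(z)\rangle\le\sum_lR_{i\cdot l}(A_{il}^\top y)\,W_{i\cdot l}(z_l)^{1/q}\le R_i(y)\Big(\sum_l\bar\gamma_{il}W_{i\cdot l}(z_l)\Big)^{1/q}.$$

Taking the supremum over $R_i(y)\le1$ gives the first inequality in (3). Finally, $\sum_l\bar\gamma_{il}\le\lambda$ by the inequality of arithmetic and geometric means. ∎

### A.6 Proof of Proposition 5.3

We have $f(x,x)=-x$ and $|f(x,y)|\le|x|$. If $f(x,y)\ne0$, then $x$ and $y$ have the same sign, $|y|>\frac34|x|$, and $f(x,y)$ has the opposite sign.

**Stability.** Let $d=0$. For $k\ge1$, a nonzero $x_{i,k}$ forces both $x_{i,k-1}$ and $x_{i-1,k-2}$ to be nonzero and of the opposite sign.

Suppose $x_{i,k}\ne0$ with $k\ge6$. Six steps of the first kind show that $x_{i,k-6}$ has the sign of $x_{i,k}$. Three steps of the second kind show that it has the opposite sign. Hence every undisturbed solution vanishes from time $6$ on.

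Since $f$ is Lipschitz, a disturbed solution stays within a constant multiple of $\bar d$ of the undisturbed solution with the same history for six steps. Applying this from time $\max\{0,k-6\}$ proves input-to-state stability.

**A conditional certificate.** Set

$$V_i(x)=c_i^+\operatorname{ReLU}(x)+c_i^-\operatorname{ReLU}(-x),\qquad c^+=(4,2,1),\quad c^-=(1,4,2).$$

Take $p=5/4$, self-gains $1/2$, neighbor gains $1/4$ and $\psi=4$.

Write $x=x_{i,k}$, and let $y$ be the delayed neighbor state. The premise of (5) gives $V_{i-1}(y)\le pV_i(x)$. Suppose $f(x,y)\ne0$. If the slope of $V_{i-1}$ on the side of $x$ were twice that of $V_i$, then $V_{i-1}(y)>\frac32V_i(x)$, a contradiction. Only two cases remain.

- If $x>0$ and $i=1$, then $V_1(f(x,y))\le x=\frac14V_1(x)$.
- If $x<0$ and $i=2$, then $V_2(f(x,y))\le2|x|=\frac12V_2(x)$.

So $V_i(f(x,y))\le\frac12V_i(x)$ whenever the premise holds. Each $V_i$ is $4$-Lipschitz, and (5) follows.

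**No two functions coincide.** Any two of the three agents are adjacent, so suppose that $V_i=V_{i-1}=V$ in some conditional certificate. For $t\in\mathbb R$, take

$$x_{i,0}=x_{i-1,-1}=t,\qquad x_{i,-1}=x_{i-1,0}=0,\qquad d_{i,0}=0.$$

The premise of (5) holds, and its conclusion is $V(-t)\le\gamma_{i0}V(t)$. Applying this to $t=1$ and $t=-1$ gives $V(1)\le\gamma_{i0}^2V(1)$. This is impossible, since $V(1)>0$ and $\gamma_{i0}<1$. ∎
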